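\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\allowdisplaybreaks[4]

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\sat}{\mathrm{sat}}
\numberwithin{equation}{section}

\begin{document}

\title{Semi-Global Practical Output Consensus of Heterogeneous Multi-Agent Systems under Saturated ADRC: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Wu, Deng, and Zhao on practical output consensus by active disturbance rejection control. The setting is theirs. The followers are smooth uncertain lower triangular systems of a common order, and the directed topology has a spanning tree rooted at a leader with bounded state and known bounded input. Disturbances and measurement noises are bounded together with sufficiently many derivatives, and the saturation levels are chosen to cover a given compact set of initial values. After saturation, the peak of the extended state observers has area $O(r^{-1}\ln r)$, where $r$ is the observer gain. Inserting this area into the variation of constants formula gives one inequality, from which boundedness of the agents' states and practical consensus of the measured outputs both follow for all large $r$. The inequality also yields a settling time independent of $r$ and a steady-state error $O(r^{-1})$. Two examples show that both orders are attained.
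\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{eader}-follower consensus is a basic task in the cooperative control of multi-agent systems (MASs): every follower is to reproduce the output of a leader while communicating over a network. When the followers have different and poorly known dynamics, a natural tool is Han's active disturbance rejection control (ADRC) \cite{Han}. Each agent collects all unknown effects into one total disturbance, estimates it by an extended state observer (ESO), and subtracts the estimate from its input.

Uncertainties outside the input channel have been treated by ADRC for a single plant in \cite{XueHuang,GuoWu}, and measurement uncertainty in \cite{ChenChen}. For networks, related observer-based designs can be found in \cite{WangLiLam,RanXie,ChowdhuryKhalil}. Li, Wu, Deng, and Zhao \cite{LWDZ} combined a directed topology, heterogeneous mismatched uncertainties, and smooth measurement noises. Their main theorem says that saturated ADRC protocols achieve practical output consensus from a given compact set of initial values, and that for large observer gains $r$ the agents' states have a bound independent of $r$.

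The difficulty in such a theorem is a circular dependence. The ESOs are accurate only while the agents stay in a bounded set, and the agents are kept there by the ESOs, whose errors may first peak to order $r^n$. Saturating the control against this peak is an idea of Esfandiari and Khalil \cite{EK}, and there are two established ways to analyze the resulting loop. The first divides time into a short phase, in which the plant hardly moves and the observer converges, and a later phase, in which a Lyapunov level set is invariant. Convergence is then a further step. This is the method of \cite{AK,FK}; it is followed in \cite{LWDZ} and in other recent work such as \cite{ZLWJ,Flores}. The second, due to Teel and Praly \cite{TP}, builds a gain-dependent Lyapunov function for the whole loop, into which the observer error enters through a logarithm. Quantitative results are also known. Lesser and Abate \cite{LA} use the first method to bound the distance between state feedback and output feedback trajectories by $O(r^{-1}\ln r)$ on finite horizons, and transient bounds for ADRC in terms of the observer gain are studied in \cite{XueHuang,ChenChen}.

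In this paper we show that the theorem of \cite{LWDZ} needs neither construction. The tracking error solves a stable linear equation, so it suffices to estimate the \emph{integral} of the saturated peak, and one never has to ask when the observers become accurate. There are two contributions. a) The theorem is proved, for the same assumptions and protocols, by two applications of the variation of constants formula. One design constant left unspecified in \cite{LWDZ} is taken large enough to cover the initial tracking errors, as the proof there also requires (see Remark \ref{rem:alpha}). b) In the same setting, the argument gives a transient bound $O(r^{-1}\ln r)$ on the whole half-line, a steady-state bound $O(r^{-1})$, and a settling time independent of $r$. The design is that of \cite{LWDZ}, the scaling of the observer error is classical, and these orders are familiar from high-gain theory. What we add is the short argument, which invokes no separation principle, no singular perturbation theorem, and no result of \cite{LWDZ}.

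Section \ref{Se2} describes the network and the agents. Section \ref{Se3} recalls the protocols and then states and proves the main result. Section \ref{Se4} contains two examples, and Section \ref{Se5} concludes.

\section{Problem formulation and preliminaries}\label{Se2}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, $\mathbb{I}_m$ for the identity matrix, and $1_m$ for the vector of ones. For symmetric matrices, $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues and $\preceq$ is the semidefinite order. Inequalities between vectors are entrywise.

The network has a leader $0$ and followers $1,\dots,m$. Put $a_{ij}=1$ if follower $i$ receives information from agent $j\neq i$, and $a_{ij}=0$ otherwise. The leader receives none. The follower block $L_1\in\mathbb{R}^{m\times m}$ of the Laplacian acts on $z\in\mathbb{R}^m$ by
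\begin{equation}\label{L1}
(L_1z)_i=\sum_{j=0}^m a_{ij}(z_i-z_j),\qquad z_0\triangleq0 .
\end{equation}

\begin{assumption}\label{a1}
The network has a directed spanning tree rooted at the leader.
\end{assumption}

The next lemma is a known property of $M$-matrices (cf.\ \cite{LWDR}) and is needed to define the feedback gain. We include its proof.

\begin{lemma}\label{le1}
Under Assumption \ref{a1}, $L_1$ is invertible and the entries of $(W_1,\dots,W_m)^\top\triangleq(L_1^\top)^{-1}1_m$ are positive. With $W=\mathrm{diag}(W_1,\dots,W_m)$ and $S=WL_1+L_1^\top W$, one has $\mu\triangleq\lambda_{\min}(S)\geq1$.
\end{lemma}

\begin{proof}
Let $L_1z\geq0$. If $z$ had a negative minimum at $i$, then by \eqref{L1} all in-neighbors of $i$ would share that value. Following the tree back to the leader would give $z_0<0$, which is false. Hence $z\geq0$. Applied to $\pm z$, this shows that $L_1$ has trivial kernel, and then that $L_1^{-1}$ has nonnegative entries. Its column sums $W_i$ are therefore positive. The symmetric matrix $S$ has nonpositive off-diagonal entries, and $S1_m=WL_11_m+1_m\geq1_m$. Gershgorin's theorem gives $\mu\geq1$.
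\end{proof}

Follower $i\in\{1,\dots,m\}$ obeys
\begin{equation}\label{plant}
\begin{cases}
\dot x_{ij}=x_{i,j+1}+h_{ij}(x_{i1},\dots,x_{ij},d_i),\quad j<n,\\
\dot x_{in}=h_{in}(x_{i1},\dots,x_{in},d_i)+u_i,\\
y_i=x_{i1}+w_i .
\end{cases}
\end{equation}
The functions $h_{ij}$ are unknown, and the scalars $u_i$, $y_i$, $d_i$, $w_i$ are the input, measured output, disturbance, and measurement noise. We put $x_i=(x_{i1},\dots,x_{in})^\top$ and $x=(x_1^\top,\dots,x_m^\top)^\top$, and stack other follower variables in the same way. The leader obeys
\begin{equation}\label{leader}
\dot x_0=Ax_0+Bu_0,\qquad y_0=x_{01},
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ has ones on the superdiagonal and zeros elsewhere, and $B=(0,\dots,0,1)^\top\in\mathbb{R}^n$. The input $u_0$ is measurable, and differential equations are understood to hold almost everywhere. The goal is to make every $y_i-y_0$ small while $x$ stays bounded.

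\section{ADRC consensus protocols and the main result}\label{Se3}

We first recall the design of \cite{LWDZ}, with the facts about it that the proof will use.

\begin{assumption}\label{a2}
For all $i$ and $j$, $h_{ij}\in C^{n+1-j}(\mathbb{R}^{j+1};\mathbb{R})$, $d_i\in C^n$, and $w_i\in C^{n+1}$.
\end{assumption}

Set $\phi_{i0}=0$ and $\phi_{ij}=h_{ij}+\frac{d}{dt}\phi_{i,j-1}$ for $j=1,\dots,n$, with derivatives taken along \eqref{plant}. Each differentiation costs one order of smoothness and brings in one more state and one more derivative of $d_i$. By induction, $\phi_{ij}$ is thus a $C^{n+1-j}$ function of $(x_{i1},\dots,x_{ij},d_i,\dots,d_i^{(j-1)})$. In particular $\varphi_i\triangleq\phi_{in}$ is $C^1$. Define the new states and the total disturbance by
\begin{align}
\bar x_{ij}&=x_{ij}+\phi_{i,j-1}+w_i^{(j-1)},\quad j=1,\dots,n,\label{trans}\\
\bar x_{i,n+1}&=\varphi_i(x_i,d_i,\dots,d_i^{(n-1)})+w_i^{(n)} .\label{total}
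\end{align}
Differentiation shows that $\bar x_i=(\bar x_{i1},\dots,\bar x_{in})^\top$ satisfies
\begin{equation}\label{chain}
\dot{\bar x}_i=A\bar x_i+B(\bar x_{i,n+1}+u_i),\qquad y_i=\bar x_{i1}.
\end{equation}
Solving \eqref{trans} successively for $x_{i1},\dots,x_{in}$ gives a continuous map $\psi_i$ with
\begin{equation}\label{inverse}
x_i=\psi_i(\bar x_i,d_i,\dots,d_i^{(n-2)},w_i,\dots,w_i^{(n-1)}).
\end{equation}

The ESO of follower $i$, with gain $r\geq1$, is
\begin{equation}\label{eso}
\begin{cases}
\dot{\hat{\bar x}}_{ij}=\hat{\bar x}_{i,j+1}+k_jr^j(y_i-\hat{\bar x}_{i1}),\quad j<n,\\
\dot{\hat{\bar x}}_{in}=\hat{\bar x}_{i,n+1}+k_nr^n(y_i-\hat{\bar x}_{i1})+u_i,\\
\dot{\hat{\bar x}}_{i,n+1}=k_{n+1}r^{n+1}(y_i-\hat{\bar x}_{i1}),
\end{cases}
\end{equation}
where the $k_j$ are any numbers for which
\begin{equation*}
U=\begin{bmatrix}
-k_1&1&\cdots&0\\
\vdots&\vdots&\ddots&\vdots\\
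-k_n&0&\cdots&1\\
-k_{n+1}&0&\cdots&0
\end{bmatrix}
\end{equation*}
is Hurwitz.

The feedback gain comes from a Riccati equation, as is customary in linear synchronization \cite{Tuna}. Let $\mu_0=\mu/\lambda_{\max}(W)>0$. As $(A,B)$ is controllable,
\begin{equation}\label{ric}
A^\top P+PA-\mu_0PBB^\top P=-\mathbb{I}_n
\end{equation}
has a positive definite solution $P$. Put $K=-B^\top P$, $\hat{\bar x}_i=(\hat{\bar x}_{i1},\dots,\hat{\bar x}_{in})^\top$, and
\begin{equation}\label{theta}
\vartheta_i=\sum_{j=1}^m a_{ij}(\hat{\bar x}_i-\hat{\bar x}_j)+a_{i0}(\hat{\bar x}_i-x_0).
\end{equation}
The ADRC consensus protocols are
\begin{equation}\label{con}
u_i=\sat_M(K\vartheta_i)-\sat_{N_i}(\hat{\bar x}_{i,n+1})+u_0 .
\end{equation}
The levels $M$ and $N_i$ are given in \eqref{levels} below, and $\sat_\Theta$ is the odd function with
\begin{equation*}
\sat_\Theta(s)=
\begin{cases}
s,&0\leq s\leq\Theta,\\
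s-\frac12(s-\Theta)^2,&\Theta<s\leq\Theta+1,\\
\Theta+\frac12,&s>\Theta+1 .
\end{cases}
\end{equation*}
This function is $1$-Lipschitz, is bounded by $\Theta+\frac12$, and fixes each point of $[-\Theta,\Theta]$. Hence, for every $a\in\mathbb{R}$,
\begin{equation}\label{sat}
|\sat_\Theta(a)-b|\leq\min\{2\Theta+1,|a-b|\}\quad\text{if }|b|\leq\Theta .
\end{equation}

\begin{definition}\label{def1}
The protocols \eqref{con} achieve practical output consensus on a given compact set of initial values if, for each $\varepsilon>0$ and each initial value in that set, there is $r^*\geq1$ with the following property: for every $r\geq r^*$ there is $t_r>0$ such that
\begin{equation*}
|y_i(t)-y_0(t)|\leq\varepsilon,\qquad t\geq t_r,\quad i=1,\dots,m .
\end{equation*}
\end{definition}

\begin{assumption}\label{a3}
The input $u_0$ is bounded. There are positive constants $\alpha_1,\alpha_2,\alpha_{3i}$ such that $\|x(0)\|\leq\alpha_1$ and, at all times, $\|x_0\|\leq\alpha_2$ and $d_i,\dots,d_i^{(n)},w_i,\dots,w_i^{(n+1)}$ lie in $\mathcal{A}_i\triangleq[-\alpha_{3i},\alpha_{3i}]$.
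\end{assumption}

Fix any compact set $\mathcal{X}$, independent of $r$, of initial values of \eqref{plant} and \eqref{eso} on which $\|x(0)\|\leq\alpha_1$. By \eqref{trans}, $\|\bar x(0)\|$ is bounded on $\mathcal{X}$ by some constant $\alpha_4>0$. Define the tracking error, a weighted norm, and a level by
\begin{gather*}
\varrho=\bar x-1_m\otimes x_0,\qquad \|z\|_*^2=z^\top(W\otimes P)z,\\
c=\max\{\|z\|_*^2:\|z\|\leq\alpha_1+\alpha_2+\alpha_4\}.
\end{gather*}
We take $\alpha_4$ large enough that
\begin{equation}\label{init}
\|\varrho(0)\|_*^2\leq c\quad\text{on }\mathcal{X}.
\end{equation}
Since $\|\varrho(0)\|\leq\|\bar x(0)\|+\sqrt m\,\alpha_2$, it suffices to add $(\sqrt m-1)\alpha_2$ to any bound for $\|\bar x(0)\|$. The saturation levels are then given by the formulas of \cite{LWDZ}:
\begin{equation}\label{levels}
\begin{aligned}
R&=\max\{\|z\|:\|z\|_*^2\leq c+1\},\\
M&=\|L_1\otimes K\|R,\\
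Q_i&=\max_{\|z\|\leq R+\sqrt m\alpha_2,\ \zeta\in\mathcal{A}_i^{2n-1}}\|\psi_i(z,\zeta)\|,\\
N_i&=\alpha_{3i}+\max_{\|z\|\leq Q_i,\ \zeta\in\mathcal{A}_i^{n}}|\varphi_i(z,\zeta)| .
\end{aligned}
\end{equation}

\begin{remark}\label{rem:alpha}
In \cite{LWDZ}, $\alpha_4$ is an unspecified bound for $\|\bar x(0)\|$, and the proof starts by asserting \eqref{init}, written there as $\varrho(0)\in\Omega_2$. Because the leader enters $\varrho(0)$ $m$ times, this need not hold for every such bound, so we have made the choice explicit. It restricts neither the agents nor $\mathcal{X}$. If a smaller $\alpha_4$ is used, the proof below still covers all initial values satisfying \eqref{init}, which are the ones treated in \cite{LWDZ}. We make no claim about the others.
\end{remark}

Finally, let
\begin{equation*}
H=\mathbb{I}_m\otimes A+L_1\otimes BK,\qquad \beta=\frac{1}{2\lambda_{\max}(P)} .
\end{equation*}
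With exact estimates and no saturation, the tracking error would obey $\dot\varrho=H\varrho$. Part (i) of the following result is the main theorem of \cite{LWDZ}, and part (ii) records the estimates obtained in proving it.

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold, and apply the protocols \eqref{con}, designed according to \eqref{init}--\eqref{levels}, to the MASs \eqref{plant}--\eqref{leader}. There are constants $r_1,\Lambda,\Gamma$ such that, for every $r\geq r_1$ and every initial value in $\mathcal{X}$, the closed-loop solution exists on $[0,\infty)$ and the following hold.

(i) $\|x(t)\|\leq\Lambda$ for all $t\geq0$. Moreover, the protocols achieve practical output consensus on $\mathcal{X}$.

(ii) For all $t\geq0$,
\begin{equation}\label{main}
\|\varrho(t)-e^{Ht}\varrho(0)\|_*\leq\Gamma\,\frac{1+\ln r}{r},
\end{equation}
and $\limsup_{t\to\infty}\|\varrho(t)\|_*\leq\Gamma/r$. In Definition \ref{def1}, $r^*$ and $t_r$ can be chosen uniformly on $\mathcal{X}$, with $t_r$ independent of $r$.
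\end{theorem}

\begin{proof}
The letter $C$ denotes positive constants that do not depend on $r\geq1$, on $t$, or on the initial value in $\mathcal{X}$. Set $v=(L_1\otimes K)\varrho\in\mathbb{R}^m$, and let $\eta_i\in\mathbb{R}^{n+1}$ have entries $\eta_{ij}=r^{n+1-j}(\bar x_{ij}-\hat{\bar x}_{ij})$. By \eqref{leader}, \eqref{chain}, \eqref{eso}, and \eqref{con},
\begin{align}
\dot\varrho&=H\varrho+(\mathbb{I}_m\otimes B)\Delta,\label{rho}\\
\dot\eta_i&=rU\eta_i+(0,\dots,0,\dot{\bar x}_{i,n+1})^\top,\label{eta}
\end{align}
where $\Delta\in\mathbb{R}^m$ has entries
\begin{equation}\label{Delta}
\begin{split}
\Delta_i={}&\big[\sat_M(K\vartheta_i)-v_i\big]\\
&-\big[\sat_{N_i}(\hat{\bar x}_{i,n+1})-\bar x_{i,n+1}\big].
\end{split}
\end{equation}
The closed loop is locally Lipschitz in the states of \eqref{plant} and \eqref{eso}, so it has a unique maximal solution. Let $[0,\tau)$ be the largest interval on which this solution exists and $\|\varrho\|_*^2<c+1$. By \eqref{init}, $\tau>0$.

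{\bf Step 1: The ideal flow is a contraction.}

Lemma \ref{le1} gives $\mu_0W\preceq\mu\mathbb{I}_m\preceq S$. Hence, by \eqref{ric},
\begin{align*}
&(W\otimes P)H+H^\top(W\otimes P)\\
&\quad=W\otimes(PA+A^\top P)-S\otimes PBB^\top P\\
&\quad\preceq-W\otimes\mathbb{I}_n\preceq-2\beta\,W\otimes P .
\end{align*}
It follows that
\begin{equation}\label{contr}
\|e^{Ht}z\|_*\leq e^{-\beta t}\|z\|_*,\qquad t\geq0,\quad z\in\mathbb{R}^{nm}.
\end{equation}

{\bf Step 2: On $[0,\tau)$, $\Delta$ is at most a pulse of small area plus $C/r$.}

On this interval $\|\varrho\|\leq R$, so $\|\bar x_i\|\leq R+\alpha_2$. By \eqref{levels}, \eqref{inverse}, and \eqref{total},
\begin{equation}\label{apriori}
|v_i|\leq M,\qquad\|x_i\|\leq Q_i,\qquad|\bar x_{i,n+1}|\leq N_i .
\end{equation}
The saturations give $|u_i|\leq C$, and so $\|\dot x_i\|\leq C$ by \eqref{plant}. As $\varphi_i$ is $C^1$, differentiating \eqref{total} and using Assumption \ref{a3} gives $|\dot{\bar x}_{i,n+1}|\leq C$. Also $\|\eta(0)\|\leq Cr^n$, and $\|e^{Ut}\|\leq Ce^{-\gamma t}$ for some $\gamma>0$ because $U$ is Hurwitz. Variation of constants in \eqref{eta} yields
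\begin{equation}\label{etabound}
\|\eta(t)\|\leq C\big(r^ne^{-\gamma rt}+r^{-1}\big).
\end{equation}
By \eqref{theta}, $K\vartheta_i-v_i$ is the $i$-th entry of $(L_1\otimes K)(\hat{\bar x}-\bar x)$. Since $r\geq1$, both $|K\vartheta_i-v_i|$ and $|\hat{\bar x}_{i,n+1}-\bar x_{i,n+1}|$ are at most $C\|\eta\|$. In view of \eqref{apriori}, inequality \eqref{sat} applies to both brackets in \eqref{Delta}. Thus
\begin{equation}\label{pulse}
\|\Delta(t)\|\leq C\min\{1,\|\eta(t)\|\}\leq C\big(p_r(t)+r^{-1}\big),
\end{equation}
where the pulse $p_r(t)=\min\{1,r^ne^{-\gamma rt}\}$ has area
\begin{equation}\label{area}
\int_0^\infty p_r(t)\,dt=\frac{1+n\ln r}{\gamma r}.
\end{equation}

{\bf Step 3: One integration gives all the assertions.}

Apply variation of constants to \eqref{rho}, and use \eqref{contr}, \eqref{pulse}, and \eqref{area}. For $t\in[0,\tau)$,
\begin{equation}\label{key}
\begin{split}
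&\|\varrho(t)-e^{Ht}\varrho(0)\|_*\\
&\quad\leq C\int_0^te^{-\beta(t-s)}p_r(s)\,ds+\frac Cr
\leq\Gamma\,\frac{1+\ln r}{r},
\end{split}
\end{equation}
with $\Gamma=C(1+n/\gamma)$. Denote the last expression in \eqref{key} by $\delta_r$. By \eqref{init} and \eqref{contr},
\begin{equation}\label{final}
\|\varrho(t)\|_*\leq\sqrt c\,e^{-\beta t}+\delta_r,\qquad t\in[0,\tau).
\end{equation}
Choose $r_1\geq1$ so that $\sqrt c+\delta_r<\sqrt{c+1}$ for all $r\geq r_1$, and fix such an $r$. By \eqref{apriori} and \eqref{etabound}, the states of the followers and of the ESOs are bounded on $[0,\tau)$. If $\tau$ were finite, the solution would therefore continue beyond $\tau$, and by \eqref{final} so would the inequality $\|\varrho\|_*^2<c+1$. Hence $\tau=\infty$.

Now \eqref{apriori} gives $\|x(t)\|\leq\Lambda\triangleq(\sum_iQ_i^2)^{1/2}$, and \eqref{key} gives \eqref{main}. Since $y_i-y_0$ is an entry of $\varrho$, \eqref{final} gives
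\begin{equation*}
|y_i(t)-y_0(t)|\leq Ce^{-\beta t}+C\delta_r,\qquad t\geq0 .
\end{equation*}
The first term is at most $\varepsilon/2$ after a time independent of $r$, and the second is at most $\varepsilon/2$ for all large $r$. This is practical output consensus, with the stated uniformity. Lastly, $p_r(s)\to0$ as $s\to\infty$, so the integral in \eqref{key} tends to zero as $t\to\infty$. Thus $\limsup_{t\to\infty}\|\varrho(t)\|_*\leq\Gamma/r$.
\end{proof}

\begin{remark}
The error equations, the matrix inequality in Step 1, and the bounds at the start of Step 2 also occur in \cite{LWDZ}. From there, that proof secures an $r$-independent initial time interval, estimates the ESOs by a second Lyapunov function, examines the branches of the saturations, and excludes a crossing between two level sets. It then repeats the observer and tracking estimates to obtain convergence. Here all of this is replaced by \eqref{etabound}--\eqref{final}. A bound on the perturbation by a bounded function of the observer error, as in \eqref{pulse}, also underlies \cite{TP}. We integrate that bound directly, so no joint Lyapunov function has to be built and tuned. Note also that \eqref{etabound} holds for all $t\geq0$ when $r\geq r_1$. This recovers the further conclusion in \cite{LWDZ} that, for each $T>0$, the estimation errors tend to zero uniformly on $[T,\infty)$ as $r\to\infty$.
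\end{remark}

\section{Examples}\label{Se4}

Two exact computations show that the orders in Theorem \ref{th1}(ii) cannot be improved in general. They are not needed for the proof. Take $m=n=1$, $a_{10}=1$, $h_{11}(x_{11},d_1)=d_1$, $x_0=u_0=w_1=0$, $k_1=2$, $k_2=1$, and $\alpha_{31}=1$. Then $L_1=W=1$, $\mu_0=2$, $P=\beta=1/\sqrt2$, $K=H=-\beta$, $N_1=2$, and $\varrho=y_1-y_0$. With $\xi_j=\bar x_{1j}-\hat{\bar x}_{1j}$, the error equations read
\begin{gather*}
\dot\varrho=-\beta\varrho+\Delta_1,\\
\dot\xi_1=\xi_2-2r\xi_1,\qquad\dot\xi_2=-r^2\xi_1+\dot d_1 .
\end{gather*}
In both examples $r$ is large.

\begin{example}[Transient error]
Let $d_1=0$ and $x_{11}(0)=0$, and start the ESO at $(1,0)$. Then $\xi_1=(rt-1)e^{-rt}$ and $\xi_2=r^2te^{-rt}\geq0$. By \eqref{Delta} and \eqref{sat}, $\Delta_1\geq\sat_2(\xi_2)-\beta|\xi_1|$. Put $T=(\ln r)/(2r)$. On $[1/r,T]$ we have $\xi_2\geq\sqrt r\geq2$, while $\int_0^\infty|\xi_1|\,dt\leq2/r$. Therefore
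\begin{equation*}
\varrho(T)\geq2e^{-\beta T}\Big(T-\frac1r\Big)-\frac{2\beta}{r}=(1+o(1))\frac{\ln r}{r}.
\end{equation*}
As $\varrho(0)=0$, the logarithm in \eqref{main} cannot be removed.
\end{example}

\begin{example}[Steady-state error]
Let $d_1=\sin t$. By Theorem \ref{th1} and \eqref{etabound}, eventually $|K\vartheta_1|\leq C/r<M$ and $|\hat{\bar x}_{12}|\leq1+C/r<N_1$. From then on neither saturation is active, and $\Delta_1=\beta\xi_1+\xi_2$. The loop is then linear and stable, and its transfer function from $d_1$ to $\varrho$ is
\begin{equation*}
\frac{s(s+2r+\beta)}{(s+\beta)(s+r)^2}.
\end{equation*}
Its modulus at frequency $1$ gives
\begin{equation*}
\limsup_{t\to\infty}|\varrho(t)|=\frac{\sqrt{1+(2r+\beta)^2}}{\sqrt{1+\beta^2}\,(1+r^2)}=\frac{\sqrt{8/3}+o(1)}{r}.
\end{equation*}
\end{example}

\section{Concluding remarks}\label{Se5}

The semi-global practical output consensus theorem of \cite{LWDZ} has been reduced to computing the area of a saturated exponential. Under Assumptions \ref{a1}--\ref{a3}, with saturation levels that cover the initial set and a large observer gain, the single estimate \eqref{key} gives global existence, boundedness, and practical consensus, with error bounds whose orders are attained. As in \cite{LWDZ}, the result concerns the measured outputs $y_i=x_{i1}+w_i$, the noises must have bounded derivatives, and each follower uses the leader's input.

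\end{document}
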